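# Sharp Upper-Level Guarantees for KKT Points of Moreau-Gap Relaxations in Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Several first-order bilevel methods replace the lower-level problem by a Moreau-gap constraint with proximal parameter $\rho$ and relaxation level $\delta$, and then compute a Karush–Kuhn–Tucker (KKT) point. We determine how well such a point selects among the solutions of a convex lower-level problem. For fixed $\rho$, it need not select at all. Given any compact convex set $S$ in a hyperplane, we construct a $C^\infty$ convex lower-level objective with solution set $S$ that satisfies the usual constraint qualification and has the following property: for every $\rho$ and every upper-level objective with nonzero derivative across the hyperplane, the set of local minimizers of the relaxation converges to all of $S$ as $\delta\downarrow0$. Correct selection in the limit is guaranteed if and only if $\liminf\rho\delta>0$. Under quadratic growth with modulus $\alpha$, the worst-case relative selection error is exactly $1/\max\{1,\rho\alpha-1\}$, however small $\delta$ is. The failure already occurs for box-constrained least squares, where a recent smoothing penalty method can converge to the worst choice from most starting points. Our positive results follow from a computable certificate, which also gives a choice of $\rho$ that ensures the constraint qualification for every convex lower level.

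## 1 Introduction

Lower-level problems in learning often have many solutions. The optimistic bilevel problem

$$
\min_{x\in X,\,y\in Y} f(x,y)\qquad\text{s.t.}\qquad y\in S(x):=\operatorname*{arg\,min}_{u\in Y}g(x,u)
$$

then requires $y$ both to solve the lower-level problem and to be the best solution for $f$.

The Moreau envelope reformulation of Gao et al. [5] expresses the first requirement by one smooth inequality, without assuming uniqueness. It underlies MEHA [8], TSP [9], and the inexact variable-smoothing penalty method (IVSP) of Alcantara, Inoue and Takeda [1]. IVSP finds an $\varepsilon$-KKT point of the $\delta$-relaxed reformulation in $\widetilde O(\varepsilon^{-3})$ operations under the extended no-nonzero-abnormal-multiplier constraint qualification (ENNAMCQ).

ENNAMCQ was known for strictly convex lower levels [5]. Alcantara et al. extend it to convex objectives without nonconstant affine segments, which may have large solution sets. They also show that their output is nearly stationary for the lower level. The second requirement is not examined there, although it becomes relevant precisely with this extension. We therefore ask:

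> *Does a KKT point of the Moreau-gap relaxation select a good lower-level solution, at least as the relaxation vanishes?*

### 1.1 Our approach and contributions

We compare the Moreau gap with its own proximal term. Their ratio bounds the angle between the constraint normal and a lower-level subgradient. We then construct convex objectives showing that the resulting guarantees cannot be improved.

- **A computable certificate with a sharp constant.** The ratio bounds the selection error of every approximate KKT point (Theorem 4). This extends the IVSP guarantee to all convex lower levels and adds an upper-level conclusion (Corollary 5). Under quadratic growth it gives the exact worst-case error (Theorem 6).

- **An exact threshold for the proximal parameter.** Limits of KKT points select correctly when $\liminf\rho\delta>0$ (Theorem 7). Otherwise every lower-level solution can be a limit of local minimizers. For fixed $\rho$, this happens along the full limit $\delta\downarrow0$ (Theorem 8).

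- **Failure for least squares.** We give a reduced-cost test under which a vertex of the solution polytope produces strict local minimizers (Theorem 9). Exponentially many vertices can pass it, and IVSP can be attracted to the worst one (Section 4).

These results are consistent with the theorems of [1]. They describe the points that those theorems deliver.

### 1.2 Related works

**Table 1.** Upper-level conclusions for gap-based reformulations.

| Work | Gap | Points studied | Conclusion |
|---|---|---|---|
| Gao et al. [5] | Moreau | some local minimizer | close to a bilevel solution |
| Alcantara et al. [1] | Moreau | $\varepsilon$-KKT points | KKT for the relaxed problem |
| Bai et al. [2] | regularized primal–dual | approximate KKT sequences | C-stationary limits |
| Kalmoun [6] | unregularized, unique lower solution | local minimizers | sharp penalty thresholds |
| **This paper** | Moreau | all KKT points | sharp selection guarantees |

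The relaxed value-function constraint [7, 13] corresponds to $\rho=\infty$; see also the penalty method of Lu and Mei [10]. For a convex lower level, this constraint is convex in $y$, so its KKT points select correctly. The failures below are therefore caused by the proximal term.

The closest work is by Bai, Zeng and Zhang [2]. For a regularized primal–dual gap, they prove that limits are C-stationary for the complementarity reformulation, show that M-stationarity can fail, and recover it with a slack formulation. Neither notion settles selection. In Section 3.3, every nondegenerate vertex is M-stationary for every objective, as one sees by supporting the multiplier of the lower-level stationarity equation on the basis.

Spurious local solutions are known for other reformulations. Dempe and Dutta [4] exhibit them for the complementarity reformulation, and Shen and Chen [12] for a gradient-norm penalty with a nonconvex lower level. Kalmoun [6] finds local minimizers of an unregularized gap penalty that tend to a local maximizer. His lower-level solution is unique, so selection plays no role.

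The concave term behind our least-squares examples is familiar from the minimax concave penalty, which is itself a function minus its Moreau envelope [11, 14]. Our smooth construction is in the spirit of the convex counterexamples of Bolte and Pauwels [3], but does not use their results.

## 2 Problem setting

### 2.1 Moreau-gap reformulation

The following assumption is in force except in the last paragraph of Example 11.

**Assumption 1.** The sets $X$ and $Y\subset\mathbb R^m$ are nonempty, compact and convex, with $D:=\operatorname{diam}Y>0$. The functions $f$ and $g$ have Lipschitz gradients near $C:=X\times Y$, and each $g(x,\cdot)$ is convex on $Y$.

For $w=(x,y)\in C$ and $\rho>0$, let

$$
z:=\operatorname*{arg\,min}_{u\in Y}\Big\{g(x,u)+\frac{\|u-y\|^2}{2\rho}\Big\},\qquad p:=\frac{y-z}{\rho},\qquad H(w):=g(x,y)-g(x,z)-\frac{\|y-z\|^2}{2\rho}.
$$

For $\delta>0$, the relaxation is

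$$
\min_{w\in C}f(w)\qquad\text{s.t.}\qquad H(w)\le\delta. \tag{$P_{\rho,\delta}$}
$$

The gap $H$ is continuously differentiable, with $\nabla_yH=\nabla_yg-p$ [1, Proposition 8]. When $X$ is a single point, we omit $x$ from the notation.

### 2.2 Stationarity measures

**Definition 2 (Approximate KKT point [1]).** A point $w\in C$ is an $\varepsilon$-KKT point if, for some $\lambda\ge0$,

$$
\operatorname{dist}\big(0,\nabla f(w)+\lambda\nabla H(w)+N_C(w)\big)\le\varepsilon,\qquad H(w)\le\delta+\varepsilon,\qquad \lambda|H(w)-\delta|\le\varepsilon .
$$

It is a KKT point if this holds with $\varepsilon=0$.

ENNAMCQ means that $0\notin\nabla H(w)+N_C(w)$ whenever $H(w)\ge\delta$. It implies that local minimizers are KKT points. By [1, Proposition 15], it holds for all $\rho,\delta>0$ if each $g(x,\cdot)$ is constant on every segment on which it is affine.

**Definition 3 (Selection error and proximal share).** Set

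$$
\mathcal E(w):=\sup_{s\in S(x),\,s\ne y}\frac{[\langle\nabla_yf(w),y-s\rangle]_+}{\|y-s\|},\qquad \theta(w):=\frac{\|y-z\|^2}{2\rho H(w)},
$$

where the empty supremum is $0$, and $\theta(w):=0$ if $H(w)=0$.

For $y\in S(x)$, we have $\mathcal E(w)=0$ exactly when $y$ is stationary for $f(x,\cdot)$ on $S(x)$. If $f(x,\cdot)$ is convex, then

$$
f(w)-\Phi(x)\le D\,\mathcal E(w),\qquad\text{where }\Phi(x):=\min_{s\in S(x)}f(x,s).
$$

Every point satisfies the trivial bound $\mathcal E\le\|\nabla_yf\|$. The share $\theta$ lies in $[0,1]$ and is determined by one proximal solve.

## 3 Theoretical guarantees

Proofs are given in the appendices.

### 3.1 A sharp selection certificate

**Theorem 4 (Selection certificate).** *Suppose that $w\in C$ and $\lambda\ge0$ satisfy the first inequality of Definition 2. Then*

$$
\mathcal E(w)\le\theta(w)\|\nabla_yf(w)\|+2\varepsilon .
$$

Only stationarity is used, so the theorem also covers methods based on the penalty $f+\lambda H$.

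**Corollary 5 (All convex lower levels).** *Let $\tau\in(0,1]$ and $\rho\ge D^2/(\tau\delta)$. Then ENNAMCQ holds, and every $\varepsilon$-KKT point satisfies*

$$
\mathcal E(w)\le\tau\|\nabla_yf(w)\|+2(1+D^{-1})\varepsilon .
$$

By [1, Corollary 7], IVSP finds such a point in $\widetilde O(\varepsilon^{-3})$ operations, with constants depending on $\rho$ and $\delta$. No condition on affine segments is needed.

We say that $g$ has *quadratic growth with modulus* $\alpha>0$ if

$$
g(x,y)-\min_Yg(x,\cdot)\ge\tfrac\alpha2\operatorname{dist}(y,S(x))^2\qquad\text{on }C.
$$

**Theorem 6 (Exact error under quadratic growth).** *Let $\rho,\alpha>0$ and $c_*:=1/\max\{1,\rho\alpha-1\}$.*

*(i) If $g$ has quadratic growth with modulus $\alpha$, then every KKT point satisfies $\mathcal E\le c_*\|\nabla_yf\|$.*

*(ii) Let $0<c<c_*$, $Y=[-1,1]^2$ and $S=[0,1]\times\{0\}$. There are $L>0$ and a nonzero linear $f$ with the following property. For every sufficiently small $\delta$, some convex $L$-smooth $g$ with solution set $S$ and quadratic growth modulus $\alpha$ satisfies ENNAMCQ, and $(P_{\rho,\delta})$ has a local minimizer $y$ with*

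$$
\mathcal E(y)\ge c\|\nabla f\|\qquad\text{and}\qquad f(y)-\min_Sf\ge c\|\nabla f\|.
$$

Thus decreasing $\delta$ does not reduce the worst-case error. For $\rho\alpha\le2$, the KKT conditions do not improve on the trivial bound.

### 3.2 Limits as the relaxation vanishes

Call a schedule $(\rho_k,\delta_k)$ *vanishing* if $\delta_k\to0$ and $\delta_k/\rho_k\to0$. This includes fixed $\rho$. The next result assumes that $S(\cdot)$ is inner semicontinuous, which is automatic when $X$ is a point or $g$ has quadratic growth.

**Theorem 7 (Limits of KKT points).** *Suppose that $S(\cdot)$ is inner semicontinuous. Let $w_k$ be KKT points of $(P_{\rho_k,\delta_k})$ for a vanishing schedule, with $w_k\to\bar w=(\bar x,\bar y)$. Then $\bar y\in S(\bar x)$, and the following hold.*

*(i) Either $\nabla_yf(\bar w)=0$, or some unit vector $u\in N_{S(\bar x)}(\bar y)$ satisfies $\langle\nabla_yf(\bar w),u\rangle\le0$.*

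*(ii) If $\liminf_k\rho_k\delta_k>0$, then $\mathcal E(\bar w)=0$.*

Condition (i) holds at every point of a solution set with empty interior. Nevertheless, up to the strictness of its inequality, nothing more can be concluded outside case (ii). For a compact convex set $S$, define

$$
W(f):=\{s\in S:\ \langle\nabla f(s),u\rangle<0\text{ for some }u\in N_S(s)\},
$$

and let $\mathcal M_{\rho,\delta}(f)$ be the set of local minimizers of $(P_{\rho,\delta})$.

**Theorem 8 (Complete loss of selection).** *Let $m\ge2$, and let $S\subset\operatorname{int}Y$ be nonempty, compact and convex. In each case below, there is a $C^\infty$ convex function $g$ with solution set $S$, with $\nabla^2g\succ0$ outside $S$, and with the stated property.*

*(i) For every $\rho>0$, every $C^1$ function $f$ and every $s\in W(f)$,*

$$
\lim_{\delta\downarrow0}\operatorname{dist}\big(s,\mathcal M_{\rho,\delta}(f)\big)=0 .
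$$

*(ii) For a prescribed vanishing schedule with $\liminf_k\rho_k\delta_k=0$, every $C^1$ function $f$ and every $s\in W(f)$,*

$$
\liminf_{k\to\infty}\operatorname{dist}\big(s,\mathcal M_{\rho_k,\delta_k}(f)\big)=0 .
$$

These functions have no nonconstant affine segments, so ENNAMCQ holds for all $\rho$ and $\delta$.

If $S$ lies in a hyperplane with normal $u$ and $\langle\nabla f,u\rangle\neq0$ on $S$, then $W(f)=S$. In case (i), compactness then gives $\mathcal M_{\rho,\delta}(f)\to S$ in Hausdorff distance. This holds even if $f$ is strongly convex, so that the original problem is convex with a unique solution.

Together, Theorems 7 and 8 show that *a vanishing schedule guarantees correct selection in the limit if and only if $\liminf_k\rho_k\delta_k>0$.*

### 3.3 Box-constrained least squares

The functions in Theorem 8 are specially constructed. We next show that selection also fails for standard data.

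Let $Y$ be a box with nonempty interior, $g(y)=\frac12\|Ay-b\|^2$ and $f(y)=\langle c,y\rangle$. ENNAMCQ again holds for all $\rho$ and $\delta$. Let $\bar y\in Y$ be a nondegenerate vertex of $S$. This means that $A\bar y=b$ and that $A_B$ is square and invertible, where $B$ indexes the coordinates strictly between their bounds. After reflecting coordinates, assume that the remaining ones, indexed by $N$, are at their lower bounds.

The dual vector and reduced costs are

$$
\nu:=-A_B^{-\top}c_B,\qquad \bar c_N:=c_N+A_N^\top\nu .
$$

The vertex minimizes $f$ on $S$ if and only if $\bar c_N\ge0$. Define the strongly convex $C^1$ function

$$
\omega(\xi):=\tfrac12\|A_B^\top\xi\|^2+\tfrac12\|\min\{A_N^\top\xi,0\}\|^2,
$$

and let $\pi$ be the unique solution of $\nabla\omega(\pi)=\nu$.

**Theorem 9 (A weakened reduced-cost test).** *Fix $\rho>0$. Suppose that $c_B\ne0$ and, componentwise,*

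$$
\bar c_N>-\rho^{-1}[A_N^\top\pi]_+ . \tag{1}
$$

*Then there is a vector $d$ such that $\bar y+\sqrt\delta\,d$ is a strict local minimizer of $(P_{\rho,\delta})$ for all sufficiently small $\delta$. If $A_N\neq0$, these hypotheses hold on a nonempty open set of objectives $c$ for which $\bar y$ is not optimal.*

## 4 Examples

### 4.1 Spurious local minimizers

**Example 10 (Exponentially many minimizers).** Let $1\le k<m$, $Y=[0,1]^m$, $g=\frac12(\sum_iy_i-k+\frac12)^2$ and $f=-\langle v,y\rangle$, with distinct $v_i\in[1,2)$. The bilevel solution is supported on the $k$ largest entries of $v$.

Take any set $I$ of $k$ indices, and let $j\in I$ have the smallest $v_j$. Consider the vertex with $y_j=\frac12$, $y_i=1$ on $I\setminus\{j\}$, and $y_i=0$ elsewhere. Here $\nu=v_j$ and $\pi=v_j/k$. The reduced costs are $v_i-v_j>0$ on $I\setminus\{j\}$ and $v_j-v_i>-1$ outside $I$. Hence (1) holds whenever $\rho\le1/k$. For small $\delta$, each of the $\binom mk$ subsets is then the support of a strict local minimizer.

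For the rest of this section, set

$$
\kappa:=\frac{\rho}{1+\rho},\qquad t_\delta:=\sqrt{2\delta/\kappa}.
$$

**Example 11 (A wrong upper-level decision).** Let $X=[0,3]$, $Y=[0,3]^2$,

$$
g=\tfrac12(y_1+y_2-x)^2,\qquad f=\tfrac12x^2-y_1-2y_2 .
$$

The only stationary point of $\Phi(x)=\frac12x^2-2x$ is $x=2$. However, for $\rho<1$ and $t_\delta<1$, the point $x=1$, $y=(1+t_\delta,0)$ is a strict local minimizer of the relaxation.

To see this, let $y_2=0$ and $t:=y_1-x>0$. Then $z=(y_1-\kappa t,0)$, $H=\kappa t^2/2$ and $\partial H/\partial y_2=t$. Near the stated point, $f+H/(\kappa t_\delta)$ is strongly convex on the face $y_2=0$. At that point it is stationary along the face, and its $y_2$-derivative is $\kappa^{-1}-2>0$. The point is therefore a strict local minimizer of this Lagrangian, with $H=\delta$. The claim follows.

For a nonconvex lower level, a large $\rho$ may be unavailable. Replace $g$ by $\psi(y_1+y_2-x)$, where $\psi$ is even and $\psi'(t)$ equals $t$, $2-t$ and $\frac12$ on $[0,1]$, $[1,\frac32]$ and $[\frac32,\infty)$, respectively. All lower-level stationary points remain global minimizers. The weak-convexity modulus is $2$, so [1] requires $\rho<\frac12$. The proximal subproblem is then strongly convex, and the local calculation is unchanged. The spurious minimizer thus exists for every admissible $\rho$.

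### 4.2 Convergence of IVSP to the worst selection

With $X$ a point, IVSP iterates

$$
y^{k+1}=P_Y\Big(y^k-\frac{\mu_k}{L_k}G^k\Big),\qquad G^k:=\gamma_k\nabla f(y^k)+\phi_{\mu_k}'(\widetilde R^k)\,\widetilde\nabla H^k . \tag{2}
$$

Here $\widetilde R^k$ and $\widetilde\nabla H^k$ estimate $R:=H-\delta$ and $\nabla H$ from a $\zeta_k$-accurate proximal solve. We use settings from [1]:

- $\mu_k=\mu_0(1+k)^{-1/3}$ and $\zeta_k=\bar\zeta\mu_k^q$ with $q>3$;
- $\gamma_k$ decreases adaptively along the grid $\gamma_0(1+t)^{-1/2}$, $t=0,1,\dots$;
- $\phi_\mu$ is the centered Huber smoothing, whose derivative rises from $0$ at $-\mu/2$ to $1$ at $\mu/2$;
- $L_k\ge L_{\min}>0$ is chosen by either of the two stepsize strategies.

**Theorem 12 (A large basin of attraction).** *Let $\rho>0$, $1<\beta<1+1/\rho$ and $M>4$. Consider*

$$
Y=[0,M]\times[0,1],\qquad g=\tfrac12(y_1+y_2-1)^2,\qquad f=-y_1-\beta y_2 .
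$$

*Suppose that $t_\delta\le\frac12$ and $\gamma_0\le\kappa t_\delta/(12\beta)$. For all sufficiently small $\mu_0$, IVSP converges to $\hat y:=(1+t_\delta,0)$ from every $y^0\in Y$ with $y_1^0\ge4$.*

As $\delta\downarrow0$, the point $\hat y$ tends to $(1,0)$, the unique *maximizer* of $f$ on $S$. These starting points fill a fraction $1-4/M$ of $Y$, independently of $\delta$. The condition on $\gamma_0$ says that the initial penalty is at least $12\beta$ times the multiplier at $\hat y$.

## 5 Conclusion

When lower-level solutions are not unique, $\delta$ controls feasibility, while selection depends on $\rho$. Correct limits require $\liminf\rho\delta>0$ in general. Under quadratic growth, a fixed $\rho$ leaves a worst-case relative error of exactly $1/\max\{1,\rho\alpha-1\}$. The proximal share lets one bound this error at a computed point.

Our positive results concern the choice of $y$ and do not assert stationarity of $\Phi$. It remains open how to obtain comparable guarantees for weakly convex lower levels, where $\rho$ is bounded.

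## Appendix A. Proofs of the upper bounds

### A.1 Basic estimates

Fix $x$, and let $h:=g(x,\cdot)+\iota_Y$, where $\iota_Y$ is the indicator function of $Y$. Then $\partial h(y)=\nabla_yg(w)+N_Y(y)$ and $p\in\partial h(z)$. We have

$$
\frac\rho2\|p\|^2\le H(w)\le\frac\rho2\|\nabla_yg(w)\|^2,\qquad \|y-z\|\le\operatorname{dist}(y,S(x)). \tag{3}
$$

The first two bounds follow from the subgradient inequalities at $z$ and $y$. The last follows by comparing $z$ with $P_{S(x)}(y)$ in the proximal subproblem. Note that $H(w)=0$ if and only if $p=0$.

**Lemma 13 (Angle estimate).** *For $q\in\partial h(y)$ and $v:=q-p$,*

$$
\rho\langle v,p\rangle\ge(1-\theta)H\qquad\text{and}\qquad \|v-(1-\theta)q\|\le\theta\|v\| .
$$

*In particular, ENNAMCQ holds if $\theta<1$ wherever $H\ge\delta$.*

*Proof.* Both inequalities are trivial if $H=0$. Otherwise $\rho\|p\|^2=2\theta H$, and

$$
\rho\langle q,p\rangle\ge h(y)-h(z)=(1+\theta)H .
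$$

Subtracting $\rho\|p\|^2$ gives the first inequality, which is equivalent to $2\theta\langle v,p\rangle\ge(1-\theta)\|p\|^2$. Hence

$$
\|v-(1-\theta)q\|^2=\theta^2\|v\|^2-2\theta(1-\theta)\langle v,p\rangle+(1-\theta)^2\|p\|^2\le\theta^2\|v\|^2 .
$$

A failure of ENNAMCQ gives some $q$ with $v=0$ at a point with $H\ge\delta$. The first inequality then forces $\theta=1$. ∎

### A.2 Theorem 4 and Corollary 5: The certificate

*Proof of Theorem 4.* There are $n\in N_Y(y)$ and $e$ with $\|e\|\le\varepsilon$ such that

$$
\nabla_yf+\lambda(\nabla_yg-p)+n=e .
$$

If $\lambda=0$, this gives $\mathcal E\le\varepsilon$. Otherwise put $q:=\nabla_yg+n/\lambda\in\partial h(y)$, so that

$$
\lambda(q-p)=e-\nabla_yf. \tag{4}
$$

Lemma 13 yields

$$
\|\nabla_yf+\lambda(1-\theta)q\|\le\varepsilon+\theta(\|\nabla_yf\|+\varepsilon).
$$

Every $s\in S(x)$ satisfies $\langle q,y-s\rangle\ge0$. Taking the inner product with $y-s$ proves the claim. ∎

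*Proof of Corollary 5.* If $H\ge\delta$, then $\theta\le D^2/(2\rho\delta)\le\frac12$. Thus ENNAMCQ holds by Lemma 13.

Let $w$ be an $\varepsilon$-KKT point. As above, we may assume $\lambda>0$. If $H\ge\delta/2$, then $\theta\le\tau$ and Theorem 4 applies. If $H<\delta/2$, complementarity gives $\lambda\le2\varepsilon/\delta$, while (3) gives $\|p\|\le\sqrt{\delta/\rho}\le\delta/D$. By (4), $\mathcal E\le\varepsilon+\lambda\|p\|\le\varepsilon+2\varepsilon/D$. ∎

### A.3 Theorems 6(i) and 7: Growth and limits

*Proof of Theorem 6(i).* Let $d:=\operatorname{dist}(y,S(x))$. Testing the proximal subproblem at $P_{S(x)}(y)$ gives $H\ge(\rho\alpha-1)d^2/(2\rho)$. Together with (3), this implies $\theta\le c_*$ on $C$. Now apply Theorem 4. ∎

*Proof of Theorem 7.* By (3) and the subgradient inequality at $z_k$,

$$
g(w_k)-\min_Yg(x_k,\cdot)\le2\delta_k+D\|p_k\|\le2\delta_k+D\sqrt{2\delta_k/\rho_k}\to0 .
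$$

Hence $\bar y\in S(\bar x)$. Inner semicontinuity gives $d_k:=\operatorname{dist}(y_k,S(x_k))\to0$, so $z_k\to\bar y$. It also gives, for each $s\in S(\bar x)$, points $s_k\in S(x_k)$ tending to $s$.

If $\lambda_k=0$ infinitely often, then $-\nabla_yf(\bar w)\in N_Y(\bar y)\subset N_{S(\bar x)}(\bar y)$, and both claims hold. Otherwise, for large $k$, we have $\lambda_k>0$, $H(w_k)=\delta_k$ and $p_k\ne0$.

By (4) and Lemma 13, $\langle\nabla_yf(w_k),p_k\rangle\le0$. Moreover, $\langle p_k,s_k-z_k\rangle\le0$. Any cluster point of $p_k/\|p_k\|$ therefore satisfies (i).

In case (ii), $\theta(w_k)\le d_k^2/(2\rho_k\delta_k)\to0$. Theorem 4 gives

$$
\langle\nabla_yf(w_k),y_k-s_k\rangle\le\theta(w_k)\|\nabla_yf(w_k)\|D\to0 .
$$

Passing to the limit proves (ii). ∎

## Appendix B. Proofs of sharpness

### B.1 Theorem 6(ii): The exact constant

Replacing $(g,\delta,\alpha)$ by $(\rho g,\rho\delta,\rho\alpha)$ reduces the claim to $\rho=1$. We may also assume $\alpha>2$. Indeed, if $\alpha\le2$, it suffices to use a larger modulus $\alpha'>2$ with $1/(\alpha'-1)>c$.

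**A nonsmooth model.** Work first on $\mathbb R^2$, and let $d(y)$ be the distance to the ray $\mathbb R_+\times\{0\}$. Choose $\varphi\in(0,\pi/2)$ with $\sin^2\varphi=\alpha/(2\alpha-2)$. Set

$$
a:=(-\cos\varphi,\sin\varphi),\qquad q:=\Big(0,\frac{\alpha}{2\sin\varphi}\Big),\qquad v:=q-a,
$$

$$
h(y):=\max\big\{\langle q,y\rangle,\ \langle a,y\rangle,\ \tfrac\alpha2d(y)^2\big\}.
$$

The convex function $h$ vanishes on the ray. The vectors $v$ and $a$ are linearly independent, and direct calculation gives

$$
\langle v,a\rangle=\tfrac\alpha2-1>0,\qquad \|v\|^2=\tfrac12(\alpha-1)(\alpha-2),\qquad \frac{v_1}{\|v\|}=\frac1{\alpha-1}.
$$

Since $a\in\partial h(0)$, the proximal point of $a$ is $0$. The Moreau envelope of $h$ thus has value $\frac12$ and gradient $a$ at $a$. Exactly the first and third terms of $h$ are active at $a$, and $d(y)=\|y\|$ nearby. The gap $H_h$ of $h$ therefore satisfies

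$$
H_h(a+e)=\delta_0+\max\{\langle v,e\rangle,(\alpha-1)\langle a,e\rangle\}+o(\|e\|),\qquad\delta_0:=\tfrac12(\alpha-1).
$$

Choose $\epsilon>0$ so small that $v':=v+\epsilon a$ satisfies $v_1'>c\|v'\|$, and put $f:=-\langle v',\cdot\rangle$. For $e\ne0$, at least one of $\langle v,e\rangle$, $\langle a,e\rangle$ and $-\langle v',e\rangle$ is positive. Hence there are a closed disc $K$ centered at $a$ and a number $m_0>0$ with

$$
\max\{H_h-\delta_0,\ f-f(a)\}\ge m_0\qquad\text{on }\partial K. \tag{5}
$$

For small $t>0$, the point $b:=(1-t)a$ lies in $K$ and satisfies $H_h(b)<\delta_0$ and $f(b)<f(a)+m_0$.

**Smoothing.** Let $h_\eta$ be the Moreau envelope of $h$ with parameter $\eta$, and put $\hat g:=h_\eta+\frac12\eta\alpha^2d^2$. This function is convex, has a Lipschitz gradient, and vanishes on the ray. Since $h_\eta\ge\frac{\alpha}{2(1+\eta\alpha)}d^2$, we have $\hat g\ge\frac\alpha2d^2$.

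As $\eta\downarrow0$, $\hat g\to h$ locally uniformly. The proximal points of $K$ remain bounded by (3), so $H_{\hat g}\to H_h$ uniformly on $K$. Fix $\eta$ small. Then $H_{\hat g}(b)<\delta_0$, and by (5) every $y\in\partial K$ with $H_{\hat g}(y)\le\delta_0$ has $f(y)>f(b)$. Thus $f$ attains its minimum over $K\cap\{H_{\hat g}\le\delta_0\}$ at some $y^\circ\in\operatorname{int}K$.

**Scaling.** Put $r:=\sqrt{\delta/\delta_0}$ and $g(y):=r^2\hat g(y/r)$ on $Y$. This preserves the smoothness and growth constants, and the solution set is $S$. ENNAMCQ holds by Lemma 13, because $\theta\le1/(\alpha-1)<1$.

For small $\delta$, the set $rK$ and its unconstrained proximal points lie in $Y$. Hence $ry^\circ$ is a local minimizer of $(P_{1,\delta})$. For $s=(1,0)$, we have $f(ry^\circ)-f(s)\to v_1'>c\|\nabla f\|$ and $\|ry^\circ-s\|\to1$. Both inequalities follow. ∎

### B.2 Theorem 8: Complete loss of selection

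We start from a flat convex function and add small rounded cones. Each cone creates a narrow spike in the feasible set for a short range of $\delta$. We place enough cones for these ranges to overlap near every point and normal direction of $S$.

**Lemma 14 (A cone creates a local minimizer).** *Let $g$ be convex and $C^1$, and let $f$ be $C^1$. Fix $s\in\operatorname{int}Y$, a unit vector $u$ and $\eta\in(0,1)$ such that*

$$
\langle\nabla f(s),u\rangle+\sqrt{8\eta}\,\|\nabla f(s)\|<0. \tag{6}
$$

*Consider a sequence of parameters $(a,u',r,e,G,\rho,\delta)$, the last five positive, with $a\to s$, $\|u'\|=1$, $u'\to u$ and $r,e\to0$. Suppose that*

*(a) $\nabla g(y)=G\big(u'+e\frac{y-a}{\|y-a\|}+o(e)\big)$ uniformly for $r/4\le\|y-a\|\le2r$;*

*(b) $\sqrt{2\delta/\rho}=G\big(1-(1-\eta)e+o(e)\big)$;*

*(c) $\rho\delta=o(r^2)$.*

*Then $(P_{\rho,\delta})$ eventually has a local minimizer within distance $r$ of $a$.*

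*Proof.* On the annulus in (a), with $v:=(y-a)/\|y-a\|$,

$$
\|\nabla g(y)\|=G\big(1+e\langle u,v\rangle+o(e)\big). \tag{7}
$$

At $b:=a-\frac r2u$, this is eventually smaller than $\sqrt{2\delta/\rho}$. Hence $b$ is feasible by (3).

Now let $y=a+rv$ be feasible, with $\|v\|=1$. By (3) and (c), $\|y-z\|\le\sqrt{2\rho\delta}=o(r)$. Thus $z$ lies in the annulus and in $\operatorname{int}Y$, so $\|\nabla g(z)\|=\|p\|\le\sqrt{2\delta/\rho}$. Applying (7) at $z$ gives $\langle u,v\rangle\le-1+\eta+o(1)$, that is, $\|u+v\|^2\le2\eta+o(1)$. Uniformly over such $y$,

$$
\frac{f(y)-f(b)}r=\Big\langle\nabla f(s),v+\frac u2\Big\rangle+o(1)\ge-\frac12\langle\nabla f(s),u\rangle-\sqrt{2\eta}\,\|\nabla f(s)\|+o(1).
$$

The right side is eventually positive by (6). The minimum of $f$ over the feasible part of the closed ball $B(a,r)$ is therefore attained in its interior. ∎

For $y\notin S$, write $d=d(y):=\operatorname{dist}(y,S)$ and $u_y:=(y-P_S(y))/d$.

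**Lemma 15 (A flat base function).** *There is a $C^\infty$ convex function $g_0\ge0$ with zero set $S$ and with $\nabla^2g_0\succ0$ outside $S$ such that, for some $c_0>0$ and all small $d>0$,*

$$
c_0d^{2m+2}e^{-1/d}I\preceq\nabla^2g_0(y)\preceq e^{-1/d}I,\qquad c_0d^{2m}e^{-1/d}\le\|\nabla g_0(y)\|\le e^{-1/d}. \tag{8}
$$

*Moreover, $\nabla g_0(y)/\|\nabla g_0(y)\|-u_y\to0$ uniformly as $d\to0$.*

*Proof.* Let $\chi\in C^\infty(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy $\chi''(t)=e^{-1/t}$ for $t>0$. Using the uniform probability measure on the unit sphere, define

$$
g_0(y):=\int\chi(t_y(v))\,dv,\qquad t_y(v):=\langle v,y\rangle-\max_{s\in S}\langle v,s\rangle .
$$

Then $g_0$ is smooth and convex, with

$$
\nabla g_0=\int\chi'(t_y(v))\,v\,dv,\qquad \nabla^2g_0=\int\chi''(t_y(v))\,vv^\top dv .
$$

For $y\in S$, we have $t_y\le0$. For $y\notin S$, $t_y$ is positive on a nonempty open set. This gives the zero set and positive definiteness.

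For small $d$, the function $t_y$ is $D$-Lipschitz, with $t_y(u_y)=d$ and $t_y(v)\le d\langle v,u_y\rangle$. The last inequality gives the upper bounds in (8). It also shows that only directions with $\langle v,u_y\rangle>0$ contribute.

On the cap $\|v-u_y\|\le d^2/D$, we have $t_y\ge d-d^2$. For $d\le\frac14$, it follows that $\chi''(t_y)\ge e^{-4}e^{-1/d}$ and $\chi'(t_y)\ge e^{-4}d^2e^{-1/d}$ there. The cap has measure of order $d^{2m-2}$. The integral of $vv^\top$ over it has least eigenvalue of order $d^{2m+2}$. This proves the lower bounds.

Finally, for fixed $\epsilon\in(0,1)$, the directions with $\langle v,u_y\rangle\le1-\epsilon$ contribute at most $e^{-1/((1-\epsilon)d)}=o(\|\nabla g_0\|)$ to the gradient. This proves the last claim. ∎

*Proof of Theorem 8(i).* Let $(s^i,u^i)_{i\ge0}$ be dense in $\{(s,u):s\in S,\ u\in N_S(s),\ \|u\|=1\}$. The progressions $J_i:=\{2^i,3\cdot2^i,5\cdot2^i,\dots\}$ partition the positive integers. For $n\in J_i$, put $(s_n,u_n):=(s^i,u^i)$ and

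$$
G_n:=\exp(-\log^2n),\qquad \ell_n:=n^{-0.6},\qquad e_n:=n^{-0.7},\qquad r_n:=n^{-0.8}.
$$

Throughout, $n\ge n_0$ for a sufficiently large $n_0$.

**Step 1: Candidate centers.** Since $m\ge2$, we can choose a unit vector $v_n\perp u_n$. For each integer $0\le j\le\sqrt n$, consider the segment

$$
s_n+7j\ell_nv_n+tu_n,\qquad \tfrac12\le t\log^2n\le2 .
$$

Since $I-P_S$ is nonexpansive, its points satisfy $y-P_S(y)=tu_n+O(n^{-0.1})$. By (8), $\|\nabla g_0\|$ is below $G_n$ at one endpoint and above $G_n$ at the other. Choose on each segment a candidate $a$ with $\|\nabla g_0(a)\|=G_n$.

There are at least $\sqrt n$ candidates, at mutual distances at least $7\ell_n$. Uniformly over them, Lemma 15 gives

$$
a-s_n\to0,\qquad \nabla g_0(a)/G_n-u_n\to0. \tag{9}
$$

On the closed ball $B(a,\ell_n)$, the distance $d$ has order $\log^{-2}n$, and $1/d$ varies by $o(1)$. Thus (8) gives, on this ball,

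$$
G_nn^{-0.01}I\preceq\nabla^2g_0\preceq G_nn^{0.01}I,\qquad\text{and hence}\qquad \Big|\log\frac{\|\nabla g_0\|}{G_n}\Big|\le n^{-0.55}. \tag{10}
$$

**Step 2: Disjoint balls.** We select one candidate $a_n$ for each $n$, inductively, so that the balls $B_n:=B(a_n,\ell_n)$ are disjoint.

Suppose that the ball about a candidate meets $B_k$, where $n_0\le k<n$. By (10), $\log^2n-\log^2k\le2k^{-0.55}$, so $\log(n/k)\le k^{-0.55}$. It follows that $n-k\le2n^{0.45}$ and $\ell_k\le2\ell_n$.

Such an index $k$ excludes only candidates within $3\ell_n$ of $a_k$, hence at most one. Since $2n^{0.45}<\sqrt n$, some candidate remains.

**Step 3: The objective.** Fix a $C^\infty$ cutoff $0\le\varphi\le1$, supported in the open unit ball and equal to $1$ on $B(0,\frac12)$. Define

$$
g:=g_0+\sum_{n\ge n_0}b_n,\qquad b_n(y):=G_ne_n\,\varphi\Big(\frac{y-a_n}{\ell_n}\Big)\sqrt{\|y-a_n\|^2+n^{-2}} .
$$

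For every $k$, the norms $\|b_n\|_{C^k}=O(G_nn^k)$ are summable. Hence $g$ is $C^\infty$.

The square root is convex, $1$-Lipschitz, and at most $2\ell_n$ on $B_n$. The product rule therefore gives

$$
\nabla^2b_n\succeq-O(G_ne_n/\ell_n)I=-O(G_nn^{-0.1})I .
$$

By (10) and disjointness, $\nabla^2g\succ0$ on each $B_n$. Elsewhere $\nabla^2g=\nabla^2g_0$. The functions $b_n$ are nonnegative and vanish on $S$. Thus $g$ is convex, has solution set $S$, and has a positive definite Hessian outside $S$.

For $r_n/4\le\|y-a_n\|\le2r_n$, the cutoff equals $1$ and $n^{-1}=o(\|y-a_n\|)$. Also, $\|\nabla g_0(y)-\nabla g_0(a_n)\|\le2G_nn^{-0.79}$ by (10). Consequently, uniformly on this annulus,

$$
\nabla g(y)=\nabla g_0(a_n)+G_ne_n\frac{y-a_n}{\|y-a_n\|}+o(G_ne_n). \tag{11}
$$

**Step 4: Every small $\delta$ is covered.** Fix $\rho$, $f$ and $s\in W(f)$. By density, there are indices $i$ with $s^i$ arbitrarily close to $s$ and $\langle\nabla f(s^i),u^i\rangle<0$. Fix one, and choose $\eta$ so that (6) holds for $(s^i,u^i)$.

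The numbers $\Lambda_n:=G_n(1-(1-\eta)e_n)$ tend to zero. Along $J_i$, their consecutive ratios are $1+O(n^{-1}\log n)=1+o(e_n)$. Given a small $\delta$, let $n$ be the largest element of $J_i$ with $\Lambda_n\ge\sqrt{2\delta/\rho}$. Then $n\to\infty$ as $\delta\downarrow0$, and condition (b) of Lemma 14 holds.

Condition (a) follows from (9) and (11). Condition (c) holds because $\rho\delta\le\rho^2G_n^2/2=o(r_n^2)$. Lemma 14 gives local minimizers tending to $s^i$ as $\delta\downarrow0$. Since $s^i$ was arbitrarily close to $s$, the claim follows. ∎

*Proof of Theorem 8(ii).* Pass to a subsequence with $\rho_k\delta_k\to0$. We compose the function $g$ above with a convex function that rescales selected cones to fit the schedule.

Let $(i_j,\eta_j)_{j\ge1}$ list every pair $(i,1/l)$ with $i\ge0$ and $l\ge2$ infinitely often. Choose $n_j\in J_{i_j}$ increasing so fast that the compact intervals $I_j:=g(B_{n_j})\subset(0,\infty)$ satisfy $\max I_{j+1}<\min I_j$. These intervals tend to $0$. Let $\chi_j$ be a smooth nondecreasing function equal to $0$ up to $\max I_{j+1}$ and to $1$ from $\min I_j$ onward.

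Both $\rho_k\delta_k$ and $\delta_k/\rho_k$ tend to zero. We can therefore choose increasing indices $k_j$ such that $\rho_{k_j}\delta_{k_j}\le r_{n_j}^2/j$ and such that the numbers

$$
c_j:=\frac{\sqrt{2\delta_{k_j}/\rho_{k_j}}}{G_{n_j}\big(1-(1-\eta_j)e_{n_j}\big)}
$$

decrease strictly and satisfy $c_j\|\chi_j\|_{C^j}\le2^{-j}$. Define $\Theta$ by

$$
\Theta(0)=0,\qquad \Theta':=\sum_j(c_j-c_{j+1})\chi_j .
$$

Then $\Theta$ is smooth and convex, $\Theta'>0$ on $(0,\infty)$, and $\Theta'=c_j$ on $I_j$. Hence $\tilde g:=\Theta\circ g$ is smooth and convex, has solution set $S$, and has a positive definite Hessian outside $S$. On $B_{n_j}$, we have $\nabla\tilde g=c_j\nabla g$.

Fix $i$ and $\eta=1/l$ satisfying (6) at $(s^i,u^i)$. Along the indices $j$ with $(i_j,\eta_j)=(i,\eta)$, Lemma 14 applies to $\tilde g$ with $G=c_jG_{n_j}$. Thus $s^i$ is a cluster point of local minimizers. Density completes the proof as in Step 4. ∎

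## Appendix C. Proofs for least squares

### C.1 Theorem 9: The reduced-cost test

Translate so that $\bar y=0$ and $b=0$. Near $0$, the box agrees with the cone $K:=\{y:y_N\ge0\}$. The proximal map over $K$ is nonexpansive and fixes $0$, so the two gaps also agree near $0$. We may therefore work over $K$, where $H$ is positively homogeneous of degree two.

For $y$ with $y_N=0$, let $\xi$ be the unique solution of $\xi+\rho\nabla\omega(\xi)=Ay$. Set

$$
z_B:=y_B-\rho A_B^\top\xi,\qquad z_N:=-\rho\min\{A_N^\top\xi,0\}.
$$

Then $Az=\xi$ and $z=P_K(y-\rho A^\top Az)$, so $z$ is the proximal point. Using $\|p\|^2=2\omega(\xi)=\langle\xi,\nabla\omega(\xi)\rangle$, we obtain

$$
H(y)=\rho\,\omega(\xi)+\tfrac12\|Ay-\xi\|^2,\qquad \nabla H(y)=\rho A^\top\nabla\omega(\xi)+\big(0_B,[A_N^\top\xi]_+\big).
$$

On the face $y_N=0$, the gap is thus the Moreau envelope of the strongly convex function $\rho\omega$, evaluated at $A_By_B$. In particular, it is strongly convex in $y_B$.

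Choose $y^\circ$ on this face with $Ay^\circ=\pi/\rho+\nu$. Then $\xi=\pi/\rho$, and $\delta_0:=H(y^\circ)>0$ because $\nu\ne0$. Moreover,

$$
c+\nabla H(y^\circ)=\big(0_B,\ \bar c_N+\rho^{-1}[A_N^\top\pi]_+\big).
$$

So $y^\circ$ uniquely minimizes $f+H$ on the face. By (1), the partial derivatives of $f+H$ indexed by $N$ are positive near $y^\circ$. Hence $y^\circ$ is a strict local minimizer of $f+H$ on $K$. For nearby $y\ne y^\circ$ with $H(y)\le\delta_0$, it follows that

$$
f(y)\ge f(y)+H(y)-\delta_0>f(y^\circ).
$$

Homogeneity gives the first claim, with $d:=y^\circ/\sqrt{\delta_0}$.

If $A_N\ne0$, choose $i\in N$ and $\pi$ with $\langle A_i,\pi\rangle>0$. Put $c_B:=-A_B^\top\nabla\omega(\pi)\ne0$. Choose $c_N$ so that $-\langle A_i,\pi\rangle/\rho<\bar c_i<0$ and all other reduced costs are positive. Then (1) holds and $\bar y$ is not optimal. Both properties persist near $c$, since $\pi$ and $\bar c_N$ depend continuously on $c$. ∎

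### C.2 Theorem 12: The IVSP trajectory

We use the following facts from [1, Lemmas 4, 5 and 11, and Theorem 6], which apply because ENNAMCQ holds.

- The parameters $L_k$ are bounded, so $\sum_k\mu_k/L_k=\infty$.
- The estimates satisfy $R(y^k)-\zeta_k\le\widetilde R^k\le R(y^k)$ and $\|\widetilde\nabla H^k-\nabla H(y^k)\|=O(\sqrt{\zeta_k})$.
- Along a subsequence, the KKT residuals tend to zero with bounded multipliers. Hence some cluster point is a KKT point.

Below, $O(\cdot)$ constants are independent of $\mu_0$, $y^0$ and the iteration index.

**Step 1: One iteration.** Write $t:=y_1-1$. For $t>0$, the proximal point is $(y_1-\kappa t,0)$ if $y_2\le\kappa t$, and $y-\frac{\rho(t+y_2)}{1+2\rho}(1,1)$ otherwise. Therefore

$$
\nabla H(y)=
\begin{cases}
(\kappa t+y_2,\ t+y_2-y_2/\rho),&y_2\le\kappa t,\\
\frac{2\rho}{1+2\rho}(t+y_2)\,(1,1),&y_2>\kappa t .
\end{cases}
$$

In both cases, $\partial_2H\ge\partial_1H\ge\kappa t$. Also $H\ge\kappa t^2/2$, with equality when $y_2=0$.

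Take $\mu_0$ so small that $\zeta_k\le\mu_k/2$ and the gradient error is at most $\kappa t_\delta/12$. Suppose that $t^k\ge t_\delta/2$. If $R(y^k)\ge\mu_k$, then $\phi'_{\mu_k}(\widetilde R^k)=1$. Each component of $G^k-\nabla H(y^k)$ is then at most $\partial_1H(y^k)/3$ in absolute value, so

$$
\kappa t_\delta/3\le G_1^k\le2G_2^k. \tag{12}
$$

Neither coordinate increases in this case, and hence $R$ does not increase. If $R(y^k)\le-\mu_k$, then $G^k=\gamma_k\nabla f$. Neither coordinate decreases, and hence $R$ does not decrease. Every step has length $O(\mu_k)$, so

$$
|R(y^{k+1})|\le\max\{|R(y^k)|,O(\mu_k)\}. \tag{13}
$$

**Step 2: Approach.** Initially $t^0-2y_2^0\ge1$. While this inequality holds, $R\ge3\kappa/8>\mu_0$, so (12) applies. By (12), the inequality is preserved by every step that ends with $y_2>0$. Since the stepsizes are not summable, $y_2$ reaches $0$, and at that time $t\ge1-O(\mu_0)$.

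From then on, as long as $R(y^k)\ge\mu_k$, (12) keeps $y_2=0$ and decreases $t$. At some finite index $n_1$, we therefore have $y_2^{n_1}=0$ and $|R(y^{n_1})|=O(\mu_0)$. Thus $\|y^{n_1}-\hat y\|=O(\mu_0)$.

**Step 3: Capture.** Choose $\beta<\beta'<1/\kappa$, and put $\ell(y):=y_2-\beta'(t-t_\delta)$. Then

$$
\langle\nabla\ell,\nabla f\rangle=\beta'-\beta>0,\qquad \langle\nabla\ell,\nabla H(\hat y)\rangle=t_\delta(1-\kappa\beta')>0. \tag{14}
$$

Let $V$ be the intersection of $Y$ with a closed ball about $\hat y$, of radius at most $t_\delta/2$, chosen so that $\langle\nabla\ell,\nabla H\rangle>0$ on $V$. For small $\mu_0$ and $y^k\in V$, we have $\langle\nabla\ell,G^k\rangle\ge0$, and the projection in (2) can act only at the bound $y_2=0$. Hence either $\ell(y^{k+1})\le\ell(y^k)$ or $y_2^{k+1}=0$.

Suppose that $\epsilon_n:=\|y^n-\hat y\|+\mu_n$ is small. Consider indices $k\ge n$ up to and including the first exit from $V$, if there is one. By (13), $|R(y^k)|=O(\epsilon_n)$. Since $H\ge\kappa t^2/2$, this gives $t^k-t_\delta\le O(\epsilon_n)$.

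If $y_2^k=0$, the same estimate gives $|t^k-t_\delta|=O(\epsilon_n)$, so $\ell(y^k)\le O(\epsilon_n)$. By the alternative above, this bound on $\ell$ holds at all the indices considered. Thus

$$
0\le y_2^k\le\beta'(t^k-t_\delta)+O(\epsilon_n)\le O(\epsilon_n),
$$

and consequently

$$
\|y^k-\hat y\|=O(\epsilon_n). \tag{15}
$$

For small $\epsilon_n$, this rules out an exit, so (15) holds for all $k\ge n$. By Step 2, it applies with $n=n_1$.

**Step 4: Convergence.** Some cluster point in $V$ is a KKT point. It cannot have $y_2>0$, because $\langle\nabla\ell,\nabla f+\lambda\nabla H\rangle>0$ on $V$ for all $\lambda\ge0$. On $y_2=0$, stationarity in $y_1$ forces $\lambda>0$, so $H=\delta$ and the point is $\hat y$. Hence $\epsilon_n\to0$ along a subsequence, and (15) gives $y^k\to\hat y$. ∎
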